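\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cp}{\overset{P}{\to}}
\newcommand{\cl}{\overset{\mathcal{L}}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A short proof of the chi-squared limit of the adaptive test\\
for ergodic diffusions plus noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakakita and Uchida showed that a likelihood-ratio-type statistic built from
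local means of a noisy ergodic diffusion is asymptotically chi-squared under
the null hypothesis. We give a short proof that starts from the stochastic
differential equation and uses no earlier result on this model. Centring the
increments of the local means and their squares at their exact conditional
expectations yields one expansion, valid on the whole parameter space, for
both quasi-likelihoods. The proof needs two derivatives of the coefficients
instead of four, and no symmetry of the noise. It also gives the consistency
of the test.
\end{abstract}

\section{Introduction}

Let $X$ be an ergodic $d$-dimensional diffusion, the strong solution of
\[
\dd X_t=b(X_t,\beta)\,\dd t+a(X_t,\alpha)\,\dd w_t,\qquad X_0=x_0 .
\]
Here $w$ is a multidimensional Wiener process independent of $x_0$. The
coefficients are known up to $\theta=(\alpha,\beta)\in\Theta_1\times\Theta_2$,
each $\Theta_i\subset\R^{m_i}$ is compact and convex, and the true value
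$\theta^\star=(\alpha^\star,\beta^\star)$ is an interior point.

The data are
\[
Y_{lh_n}=X_{lh_n}+\Lambda^{1/2}\varepsilon_{lh_n},\qquad l=0,\dots,n,
\]
with $h_n\to0$ and $nh_n\to\infty$. The matrix $\Lambda$ is unknown and
positive semi-definite. The sequence $(\varepsilon_{lh_n})_l$ is independent of
$(x_0,w)$ and i.i.d., with a fixed law of mean zero and covariance $I_d$.

Inference in this model usually begins by averaging the data over blocks.
\citet{G00} studied local means of a diffusion, and \citet{J09} used
pre-averaging to remove noise on a fixed time interval. For noisy ergodic
diffusions, estimation was developed by \citet{F14,F16} and
\citet{NU17,NU18b,NU18c}. Adaptive tests without noise were studied by
\citet{KU14} and \citet{KU20}. The result that concerns us is Theorem~1 of
\citet{NU18a}: in the presence of noise, the adaptive likelihood-ratio-type
statistic has a $\chi^2$ limit under the null hypothesis.

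Theirs is the only proof we know. It compares the restricted and unrestricted
estimators by means of partitioned matrices. The probabilistic work is
imported from \citet{NU17}: consistency, convergence of the Hessians, and
asymptotic normality of the estimators and scores. That theory expands each
increment of the local means into a drift term, a Gaussian term, a noise term
and a remainder, and then controls their products. See, for example, Lemma~5
of \citet{NU18c}, where the remainder has six parts.

We prove the theorem together with all the probabilistic input it needs. Three
choices keep the argument short.
\begin{enumerate}
\item We centre the increments and their squares at their exact conditional
expectations. Sharp estimates are then needed only for conditional moments,
and these follow from It\^o's isometry and Taylor's formula. The Gaussian
approximation serves only to identify a variance. There an error $o(1)$ is
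harmless, so the noise and the remainder can be discarded at once.
\item We treat the plugged-in estimators as extra coordinates of a H\"older
continuous random field. In particular, the drift statistic requires only
consistency of the diffusion estimator.
\item We expand the quasi-likelihoods on the whole parameter space. One
inequality then gives the rates of all four maximisers, and the statistic
reduces to the squared length of an orthogonal projection. No limit law for an
estimator is needed.
\end{enumerate}

The devices themselves are known. Writing an increment of local means as a
weighted integral, and regrouping overlapping terms into martingale
differences, are familiar from the work cited above. We regroup in the
abstract manner of \citet{Go69}. The use of Sobolev embedding for
quasi-likelihood fields follows \citet{Y11}; see also \citet{Y21} for fields
of class $C^2$. Expansions with remainder $o_P(1)(1+|u|^2)$ are in the spirit
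of \citet{P85}, and the projection argument goes back to \citet{C54}. Our
contribution is to arrange them so that the estimation theory of the model can
be bypassed.

Section~2 fixes the notation and assumptions, Section~3 states the results,
and Section~4 sums up. Section~5 contains the proofs.

\section{Notation and assumptions}

Our notation is as follows.
\begin{enumerate}
\item For matrices or column vectors of equal size, $A^{\otimes2}=AA^T$,
$A\cdot B=\tr(AB^T)$ and $|A|^2=A\cdot A$. The $L^q(P)$ norm is $\|\cdot\|_q$.
\item $\theta_1=\alpha$, $\theta_2=\beta$ and
$c(x,\alpha)=a(x,\alpha)^{\otimes2}$. In $a(x)$, $b(x)$ and $c(x)$ the
parameter has its true value.
\item $C^m_\uparrow$ is the class of $C^m$ functions of $x\in\R^d$ and a
parameter whose derivatives of orders $0,\dots,m$ are bounded by
$C(1+|x|)^C$, uniformly in the parameter.
\item The data are cut into $k_n=\lfloor n/p_n\rfloor$ blocks of $p_n$
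observations. With $\Delta_n=p_nh_n$,
\[
\bar Y_j=\frac1{p_n}\sum_{l=0}^{p_n-1}Y_{j\Delta_n+lh_n},\qquad
Z_j=\frac{\bar Y_{j+1}-\bar Y_j}{\sqrt{\Delta_n}} .
\]
The means $\bar X_j$ and $\bar\varepsilon_j$ are defined in the same way, and
$\sum_j$ runs over $1\le j\le k_n-2$.
\item With $\nu_0$ the invariant law of $X$ and $\nu_0(f)=\int f\,\dd\nu_0$,
\begin{align*}
\YY_1(\alpha)&=-\tfrac12\nu_0\Big(\tr\big(c(\cdot,\alpha)^{-1}c-I_d\big)
 +\log\frac{\det c(\cdot,\alpha)}{\det c}\Big),\\
\YY_2(\beta)&=-\tfrac12\nu_0\big(c^{-1}\cdot(b(\cdot,\beta)-b)^{\otimes2}\big).
\end{align*}
\item For $v_i\in\R^{m_i}$, let $\dot c$ and $\dot b$ be the derivatives of
$c(x,\cdot)$ at $\alpha^\star$ and of $b(x,\cdot)$ at $\beta^\star$ in the
directions $v_1$ and $v_2$. The symmetric matrices $J_1,J_2$ are given by
\[
v_1^TJ_1v_1=\tfrac12\nu_0\big(\tr[(c^{-1}\dot c)^2]\big),\qquad
v_2^TJ_2v_2=\nu_0\big(\dot b^Tc^{-1}\dot b\big).
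\]
\end{enumerate}

The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1$'$)] $a,b\in C^2_\uparrow$.
\item[(A2)] $X$ is ergodic, so that $T^{-1}\int_0^Tf(X_t)\,\dd t\cp\nu_0(f)$
as $T\to\infty$ for bounded continuous $f$. All moments of $\nu_0$ are finite.
\item[(A3)] $\sup_{t\ge0}\|X_t\|_q<\infty$ for every $q\ge1$.
\item[(A4$'$)] All moments of the noise are finite.
\item[(A5)] $\inf_{x,\alpha}\det c(x,\alpha)>0$.
\item[(A6)] For some $\chi>0$, we have
$\YY_i(\theta_i)\le-\chi|\theta_i-\theta_i^\star|^2$ on $\Theta_i$, $i=1,2$.
\item[(AT)] $h_n=p_n^{-\tau}$ for some $\tau\in(1,2)$, with $p_n\to\infty$ and
$nh_n\to\infty$.
\end{enumerate}
By (AT), $\Delta_n\to0$ and $k_n\Delta_n\to\infty$. Differentiation under the
integral shows that $\YY_i$ is $C^2$, with value $0$, gradient $0$ and Hessian
$-J_i$ at $\theta_i^\star$. Hence $J_i$ is positive definite by (A6).

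\begin{remark}
Conditions (A1)--(A7) and (AT) of \citet{NU18a} imply these assumptions. The
unprimed conditions are theirs. Their (A1) and (A7) contain (A1$'$) and also
ask for four derivatives and some linear growth bounds. Their (A4) contains
(A4$'$) and also asks that the components of the noise be independent and
symmetric.
\end{remark}

\section{Theorems and construction of the tests}

Let $0\le r_i\le m_i$ and $r=r_1+r_2\ge1$. We test
\[
H_0\colon\ \alpha^{(1)}=\dots=\alpha^{(r_1)}=0,\quad
\beta^{(1)}=\dots=\beta^{(r_2)}=0
\qquad\text{against}\qquad H_1\colon\ \text{not }H_0 .
\]
Let $V_i\subset\R^{m_i}$ be the subspace on which the first $r_i$ coordinates
vanish. The null parameter sets $\Theta_i\cap V_i$ are taken to be non-empty.
Put
\[
\hat\Lambda_n=\frac1{2n}\sum_{l=0}^{n-1}(Y_{(l+1)h_n}-Y_{lh_n})^{\otimes2},
\qquad
c_n(x,\alpha)=c(x,\alpha)+3\Delta_n^{\frac{2-\tau}{\tau-1}}\hat\Lambda_n .
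\]
The quasi-likelihoods of \citet{NU18a}, with their plug-in estimators, are
\begin{align*}
\LL_{1,n}(\alpha)&=-\frac12\sum_j\Big\{\frac32\,
 c_n(\bar Y_{j-1},\alpha)^{-1}\cdot Z_j^{\otimes2}
 +\log\det c_n(\bar Y_{j-1},\alpha)\Big\},\\
\LL_{2,n}(\beta)&=-\frac12\sum_j c_n(\bar Y_{j-1},\hat\alpha)^{-1}\cdot
 \big(Z_j-\sqrt{\Delta_n}\,b(\bar Y_{j-1},\beta)\big)^{\otimes2}.
\end{align*}
Here $\hat\theta_i$ and $\tilde\theta_i$ denote measurable maximisers of
$\LL_{i,n}$ over $\Theta_i$ and $\Theta_i\cap V_i$ respectively, and
$\hat\alpha=\hat\theta_1$.

\subsection{Likelihood-ratio-type test}

With $\kappa_1=8/9$ and $\kappa_2=1$, the statistics are
\[
\T_{i,n}=2\kappa_i\big(\LL_{i,n}(\hat\theta_i)-\LL_{i,n}(\tilde\theta_i)\big),
\qquad i=1,2 .
\]
The next two results contain Theorems~1 and~2 of \citet{NU18a}.

\begin{theorem}\label{thm:null}
If $H_0$ holds and $k_n\Delta_n^2\to0$, then $\T_{1,n}+\T_{2,n}\cl\chi^2_r$.
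\end{theorem}

\begin{theorem}\label{thm:alt}
If $H_1$ holds, then $P(\T_{1,n}+\T_{2,n}\le M)\to0$ for every $M>0$.
\end{theorem}

\subsection{Other types of test}

The null limits of the Rao-type and Wald-type statistics are a by-product.
With $\hat I_i=-\partial^2\LL_{i,n}(\hat\theta_i)$, set
\[
\mathcal R_{i,n}=\kappa_i\,\hat I_i^{-1}\cdot
 \big(\partial\LL_{i,n}(\tilde\theta_i)\big)^{\otimes2},\qquad
\mathcal W_{i,n}=\kappa_i\,\hat I_i\cdot(\hat\theta_i-\tilde\theta_i)^{\otimes2}.
\]

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:null}, let $a,b\in C^3_\uparrow$. Then
$\mathcal R_{i,n}$ and $\mathcal W_{i,n}$ both equal $\T_{i,n}+o_P(1)$, so
their sums over $i$ converge in law to $\chi^2_r$.
\end{corollary}

\begin{remark}
The arXiv version of \citet{NU18a} prints $9/8$ in place of $\kappa_1=8/9$ in
$\mathcal W_{1,n}$. With that constant, the limit of $\mathcal W_{1,n}$ would
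be $\frac{81}{64}\chi^2_{r_1}$.
\end{remark}

\section{Conclusion}

The $\chi^2$ limit rests on two conditional moments of $Z_j$ and on the overlap
of neighbouring increments. The Brownian part of $Z_j$ has limiting variance
factor $2/3$ and lag-one covariance factor $1/6$. The linear score therefore
carries the factor $\frac23+2\cdot\frac16=1$, and the quadratic score carries
$1+2(\frac14)^2=\frac98$. These are the reciprocals of $\kappa_2$ and
$\kappa_1$. The condition $k_n\Delta_n^2\to0$ is used only to remove the bias
of the scores.

\section{Proof}

We drop the index $n$ from $h,p,k,\Delta$ and take $n$ large. Put
$\delta=\Delta^{(2-\tau)/(\tau-1)}=p^{\tau-2}$. Then
\begin{equation}\label{eq:scales}
\delta\to0,\qquad p^{-1}=\delta\Delta\le\Delta,\qquad
n^{-1}\le h=\delta\Delta^2\le\Delta^2 .
\end{equation}
Let $\F_j$ be generated by $x_0$, $(w_t)_{t\le j\Delta}$ and
$(\varepsilon_{lh})_{l<jp}$, and let $\E_j=\E[\,\cdot\mid\F_j]$. The variables
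$x_j=X_{j\Delta}$ and $y_j=\bar Y_{j-1}$ are $\F_j$-measurable, and $Z_j$ is
$\F_{j+2}$-measurable.

We write $U=\cO(\rho)$ if $\|U\|_q\le C_q\rho$ for every $q\ge1$, with $C_q$
independent of $n$ and of all other indices. Such bounds multiply, by
H\"older's inequality, and survive conditioning and averaging. By the mean
value theorem, $f(U)-f(U')=\cO(\rho)$ whenever $f\in C^1_\uparrow$,
$U,U'=\cO(1)$ and $U-U'=\cO(\rho)$.

We quote three classical results.
\begin{itemize}
\item \emph{Burkholder's inequalities}, combined with Minkowski's
(\citealp[Theorem~2.10]{HH80}; \citealp[Chapter~IV, \S4]{RY99}). For $q\ge2$,
martingale differences $D_j$ and progressive $H$,
\[
\Big\|\sum D_j\Big\|_q^2\le C_q\sum\|D_j\|_q^2,\qquad
\Big\|\int H_t\,\dd w_t\Big\|_q^2\le C_q\int\|H_t\|_q^2\,\dd t .
\]
Treating even and odd $j$ separately gives, for any filtration
$(\mathcal G_j)$,
\begin{equation}\label{eq:sum}
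\sum_{j=1}^m\big(U_j-\E[U_j\mid\mathcal G_j]\big)=\cO(\rho\sqrt m)
\quad\text{if $U_j=\cO(\rho)$ is $\mathcal G_{j+2}$-measurable.}
\end{equation}
\item \emph{Morrey's inequality} \citep[Theorem~4.12]{AF03}. Let
$\Gamma\subset\R^m$ be compact and convex with non-empty interior. Let $[f]$
be the sum of the supremum norm and the $\frac12$-H\"older seminorm of $f$ on
$\Gamma$. Then $[f]^{2m}\le C_\Gamma\int_\Gamma(|f|^{2m}+|\partial f|^{2m})$
for $f\in C^1(\Gamma)$.
\item \emph{The martingale central limit theorem} \citep[Theorem~2.3]{M74}.
If a martingale difference array satisfies $\E\max_jD_{nj}^2\to0$ and
$\sum_jD_{nj}^2\cp\sigma^2$ for a constant $\sigma^2>0$, then
$\sum_jD_{nj}\cl N(0,\sigma^2)$.
\end{itemize}

\subsection{Local means}

Let $g=p^{-1}\sum_{l=0}^{p-1}\mathbf 1_{(l/p,\,1+l/p]}$ and
$g_j(t)=g(t/\Delta-j)$, so that $\bar X_{j+1}-\bar X_j=\int g_j\,\dd X$. The
function $g$ has integral $1$, vanishes outside $[0,2]$, and is within $1/p$
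of $\min(s,2-s)$ on $[0,2]$. By \eqref{eq:scales}, the numbers
$\mu_l=\int g(s)g(s-l)\,\dd s$ therefore satisfy
\begin{equation}\label{eq:mu}
\mu_0=\tfrac23+O(\Delta),\qquad\mu_1=\tfrac16+O(\Delta).
\end{equation}
Put $\xi_j=\Delta^{-1/2}\int g_j\,\dd w$. The pair $(\xi_j,\xi_{j+1})$ is
centred Gaussian and independent of $\F_j$, and $\E\xi_j\xi_{j+l}^T=\mu_lI$.

\begin{lemma}\label{lem:mom}
We have $y_j-x_j=\cO(\sqrt\Delta)$, and
\begin{enumerate}
\item[(a)] $\E_{j-1}[c(x_j)-c(y_j)]=\cO(\Delta)$;
\item[(b)] $\E_jZ_j=\sqrt\Delta\,b(x_j)+\cO(\Delta)$ and
$\frac32\E_jZ_j^{\otimes2}=c(x_j)+3\delta\Lambda+\cO(\Delta)$;
\item[(c)] $Z_j=a(x_j)\xi_j+\cO(\sqrt\Delta+\sqrt\delta)$, and in particular
$Z_j=\cO(1)$;
\item[(d)] $\hat\Lambda_n=\Lambda+\cO(\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Burkholder's inequalities, (A3) and (A4$'$) give $X_t-X_s=\cO(|t-s|^{1/2})$
for $|t-s|\le1$ and $\bar\varepsilon_j=\cO(p^{-1/2})=\cO(\sqrt{\delta\Delta})$.
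This proves the first claim.

Let $U$ be $\bar Y_j$, or $X_t$ with $j\Delta\le t\le(j+2)\Delta$. Then
$U-x_j=\cO(\sqrt\Delta)$. Also $\E_j[U-x_j]=\cO(\Delta)$, since only the drift
contributes. Taylor's formula with second-order remainder yields
\begin{equation}\label{eq:weak}
\E_jc(U)=c(x_j)+\cO(\Delta).
\end{equation}
Applying this at index $j-1$ to $U=x_j$ and to $U=y_j$ proves (a).

Since $\int g_j\,\dd t=\Delta$ and $b(X_t)=b(x_j)+\cO(\sqrt\Delta)$ on the
support of $g_j$,
\[
Z_j=Z_j^w+Z_j^\varepsilon+\sqrt\Delta\,b(x_j)+\cO(\Delta),
\]
where
\begin{align*}
Z_j^w&=\Delta^{-1/2}\int g_j(t)a(X_t)\,\dd w_t=a(x_j)\xi_j+\cO(\sqrt\Delta),\\
Z_j^\varepsilon&=\Delta^{-1/2}\Lambda^{1/2}
 (\bar\varepsilon_{j+1}-\bar\varepsilon_j)=\cO(\sqrt\delta).
\end{align*}
This proves (c). Given $\F_j$, the vectors $Z_j^w$ and $Z_j^\varepsilon$ are
centred and independent. The second has covariance $2\delta\Lambda$. By It\^o's
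isometry, \eqref{eq:mu} and \eqref{eq:weak}, the first has covariance
\[
\Delta^{-1}\int g_j(t)^2\,\E_jc(X_t)\,\dd t=\tfrac23c(x_j)+\cO(\Delta).
\]
This proves (b).

Finally,
$Y_{(l+1)h}-Y_{lh}=\Lambda^{1/2}(\varepsilon_{(l+1)h}-\varepsilon_{lh})+\cO(\sqrt h)$.
Applying \eqref{eq:sum} to
$(\varepsilon_{(l+1)h}-\varepsilon_{lh})^{\otimes2}$, whose mean is $2I_d$, we
get $\hat\Lambda_n=\Lambda+\cO(n^{-1/2}+\sqrt h)$. Now (d) follows from
\eqref{eq:scales}.
\end{proof}

Let $\mathcal K$ be the set of positive semi-definite matrices $\lambda$ with
$|\lambda|\le1$, viewed in the space of symmetric $d\times d$ matrices. The set
$\Gamma=\Theta_1\times\Theta_2\times\mathcal K$ is compact and convex with
non-empty interior. We write $\gamma=(\alpha,\beta,\lambda)$ for its points,
and $\gamma^\star=(\alpha^\star,\beta^\star,0)$.

\begin{lemma}\label{lem:lln}
If $f\in C^0_\uparrow$, then
$\sup_{\gamma\in\Gamma}|k^{-1}\sum_jf(y_j,\gamma)-\nu_0(f(\cdot,\gamma))|\cp0$.
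\end{lemma}

\begin{proof}
If $f=f(x)$ is smooth with compact support, the average equals
$(k\Delta)^{-1}\int_0^{k\Delta}f(X_t)\,\dd t+\cO(\sqrt\Delta+k^{-1})$, and (A2)
applies. The claim extends to finite sums $f_0$ of products of such functions
with continuous functions of $\gamma$.

For general $f$, choose $W(x)=(1+|x|^2)^C$ so that $f/W$ vanishes at infinity
on $\R^d\times\Gamma$. Given $e>0$, the Stone--Weierstrass theorem, applied to
$f/W$, provides an $f_0$ with $|f-f_0|\le eW$. Replacing $f$ by $f_0$ changes
the supremum by at most $e(k^{-1}\sum_jW(y_j)+\nu_0(W))=\cO(e)$.
\end{proof}

\subsection{Expansion of the quasi-likelihoods}

Let $\hat\lambda=3\delta\hat\Lambda_n$ if this matrix lies in $\mathcal K$, and
$\hat\lambda=3\delta\Lambda$ otherwise. By Lemma~\ref{lem:mom}(d), the first
case has probability tending to one. We may therefore take
$c_n=c+\hat\lambda$, where
\begin{equation}\label{eq:lambda}
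\hat\lambda\in\mathcal K,\qquad
\hat\lambda=3\delta\Lambda+\cO(\Delta),\qquad\hat\lambda\cp0 .
\end{equation}
Put $N_1=k$, $N_2=k\Delta$, and
\[
\ell_i(\theta_i)=\LL_{i,n}(\theta_i)-\LL_{i,n}(\theta_i^\star),\qquad
S_i=N_i^{-1/2}\partial\ell_i(\theta_i^\star).
\]
Write $c_\lambda(\alpha)=c(x,\alpha)+\lambda$, and define functions of
$(x,\gamma)$ by
\begin{align*}
\varphi_1&=\tfrac12\big(c_\lambda(\alpha^\star)^{-1}-c_\lambda(\alpha)^{-1}\big),&
\psi_1&=\varphi_1\cdot c_\lambda(\alpha^\star)
 -\tfrac12\log\frac{\det c_\lambda(\alpha)}{\det c_\lambda(\alpha^\star)},\\
\varphi_2&=c_\lambda(\alpha)^{-1}\big(b(x,\beta)-b(x)\big),&
\psi_2&=-\tfrac12\varphi_2\cdot\big(b(x,\beta)-b(x)\big).
\end{align*}
They belong to $C^2_\uparrow$ by Cramer's rule and (A5), because
$\det c_\lambda(\alpha)\ge\det c(x,\alpha)$. Moreover,
$\partial_{\theta_i}\psi_i=0$ whenever $\theta_i=\theta_i^\star$. Next put
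\begin{align*}
Q_{1j}&=\tfrac32Z_j^{\otimes2},& R_{1j}&=\E_jQ_{1j}-c(y_j)-\hat\lambda,\\
Q_{2j}&=Z_j,& R_{2j}&=\Delta^{-1/2}\E_jQ_{2j}-b(y_j).
\end{align*}
Lemma~\ref{lem:mom} and \eqref{eq:lambda} give
\begin{equation}\label{eq:R}
R_{1j}=c(x_j)-c(y_j)+\cO(\Delta),\qquad R_{ij}=\cO(\sqrt\Delta)\quad(i=1,2).
\end{equation}
Finally, define random fields on $\Gamma$ by
\begin{align*}
A_i(\gamma)&=\frac1k\sum_j
 \big\{\psi_i(y_j,\gamma)+\varphi_i(y_j,\gamma)\cdot R_{ij}\big\},\\
M_i(\gamma)&=\frac1{\sqrt k}\sum_j
 \varphi_i(y_j,\gamma)\cdot(Q_{ij}-\E_jQ_{ij}),
\end{align*}
and let $\gamma_1(\alpha)=(\alpha,\beta^\star,\hat\lambda)$ and
$\gamma_2(\beta)=(\hat\alpha,\beta,\hat\lambda)$.

The $j$th summand of $\ell_1$ is
$\psi_1+\varphi_1\cdot(Q_{1j}-c(y_j)-\hat\lambda)$, and that of $\ell_2$ is
$\Delta\psi_2+\varphi_2\cdot(\sqrt\Delta\,Q_{2j}-\Delta b(y_j))$. In both, the
functions are evaluated at $(y_j,\gamma_i(\theta_i))$. Summing gives the
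pathwise identity
\begin{equation}\label{eq:split}
\ell_i=N_i\,A_i\circ\gamma_i+\sqrt{N_i}\,M_i\circ\gamma_i .
\end{equation}
For fixed $\gamma$ and $l\le2$, \eqref{eq:sum} gives
$\partial_\gamma^lM_i(\gamma)=\cO(1)$, with constants independent of $\gamma$.
Taking expectations in Morrey's inequality, we obtain
\begin{equation}\label{eq:holder}
[M_i]+[\partial_\gamma M_i]=O_P(1).
\end{equation}

\begin{proposition}\label{prop:exp}
We have $\hat\alpha\cp\alpha^\star$ and
$\sup_{\Theta_i}|N_i^{-1}\ell_i-\YY_i|\cp0$ for $i=1,2$. Moreover, there are
random variables $\omega_n\cp0$ such that, for all $\theta_i\in\Theta_i$ and
with $u=\sqrt{N_i}(\theta_i-\theta_i^\star)$,
\begin{equation}\label{eq:exp}
|\ell_i(\theta_i)-S_i\cdot u-N_i\YY_i(\theta_i)|\le\omega_n(1+|u|^2).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:lln} and \eqref{eq:R}, for $l\le2$ the field
$\partial_{\theta_i}^lA_i(\gamma)$ converges in probability, uniformly on
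$\Gamma$, to the uniformly continuous function
$\partial_{\theta_i}^l\nu_0(\psi_i(\cdot,\gamma))$. Also
\[
\nu_0(\psi_1(\cdot,\alpha,\beta^\star,0))=\YY_1(\alpha),\qquad
\nu_0(\psi_2(\cdot,\alpha^\star,\beta,0))=\YY_2(\beta).
\]
Since $\hat\lambda\cp0$, the function $B_i=A_i\circ\gamma_i-\YY_i$ satisfies
\begin{equation}\label{eq:B}
\sup_{\Theta_i}\big(|B_i|+|\partial^2B_i|\big)\cp0
\end{equation}
for $i=1$. It does so for $i=2$ as soon as $\hat\alpha\cp\alpha^\star$.
Whenever \eqref{eq:B} holds, \eqref{eq:split} and \eqref{eq:holder} give
$\sup|N_i^{-1}\ell_i-\YY_i|\cp0$. As $\ell_1(\hat\alpha)\ge0$, the case $i=1$
shows that
\[
\chi|\hat\alpha-\alpha^\star|^2\le
k^{-1}\ell_1(\hat\alpha)-\YY_1(\hat\alpha)\cp0 ,
\]
and the case $i=2$ follows.

The function $\ell_i-N_i\YY_i=N_iB_i+\sqrt{N_i}\,M_i\circ\gamma_i$ has value
$0$ and gradient $\sqrt{N_i}\,S_i$ at $\theta_i^\star$. By Taylor's formula on
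the convex set $\Theta_i$, the left side of \eqref{eq:exp} is at most
\[
\sup|\partial^2B_i|\,|u|^2+N_i^{-1/4}[\partial_\gamma M_i]\,|u|^{3/2}.
\]
Since $|u|^{3/2}\le1+|u|^2$, the bounds \eqref{eq:holder} and \eqref{eq:B}
complete the proof.
\end{proof}

\subsection{The scores}

\begin{proposition}\label{prop:clt}
If $k\Delta^2\to0$, then
$(S_1,S_2)\cl N\big(0,\operatorname{diag}(\tfrac98J_1,J_2)\big)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the bias.} Let $\hat\gamma_i=\gamma_i(\theta_i^\star)$, so that
$\hat\gamma_i\cp\gamma^\star$. As $\partial_{\theta_i}\psi_i$ vanishes at
$\hat\gamma_i$, \eqref{eq:split} gives, coordinate by coordinate,
\[
S_i=\partial_{\theta_i}M_i(\hat\gamma_i)
 +\frac{\sqrt{N_i}}k\sum_j
 \partial_{\theta_i}\varphi_i(y_j,\hat\gamma_i)\cdot R_{ij}.
\]
The first term is $\partial_{\theta_i}M_i(\gamma^\star)+o_P(1)$ by
\eqref{eq:holder}. For $i=2$, the second term is $\cO(\sqrt k\Delta)$ by
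\eqref{eq:R}. For $i=1$, \eqref{eq:lambda} and \eqref{eq:R} show that its $j$th
summand is $U_j+\cO(\Delta)$, where
\[
U_j=\partial_\alpha\varphi_1(x_{j-1},\alpha^\star,\beta^\star,3\delta\Lambda)
 \cdot\big(c(x_j)-c(y_j)\big)=\cO(\sqrt\Delta).
\]
Lemma~\ref{lem:mom}(a) gives $\E_{j-1}U_j=\cO(\Delta)$. By \eqref{eq:sum} with
$\mathcal G_j=\F_{j-1}$, the second term is thus
$\cO(\sqrt\Delta+\sqrt k\Delta)$. Hence
$S_i=\partial_{\theta_i}M_i(\gamma^\star)+o_P(1)$ for both $i$.

Fix $(v_1,v_2)\ne0$, and let $\dot c,\dot b$ be as in Section~2. We have shown
that
\[
v_1\cdot S_1+v_2\cdot S_2=\frac1{\sqrt k}\sum_j\eta_j+o_P(1),\qquad
\eta_j=f(y_j,Z_j)-\E_jf(y_j,Z_j),
\]
where
\[
f(x,z)=\tfrac34z^T(c^{-1}\dot c\,c^{-1})(x)\,z+(\dot b^Tc^{-1})(x)\,z .
\]
By the Cram\'er--Wold device, it remains to prove that
$k^{-1/2}\sum_j\eta_j\cl N(0,\sigma^2)$ with
$\sigma^2=\frac98v_1^TJ_1v_1+v_2^TJ_2v_2>0$.

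\emph{Step 2: the variance.} Let $\rho=\sqrt\Delta+\sqrt\delta$ and
$j\le k-3$. For $l=0,1$ put $\zeta_l=f(y_j,a(y_j)\xi_{j+l})$. By
Lemma~\ref{lem:mom}, $f(y_{j+l},Z_{j+l})=\zeta_l+\cO(\rho)$. Also
$\E_{j+1}\zeta_1=\E_j\zeta_1$, since $\xi_{j+1}$ is independent of $\F_{j+1}$.
Hence $\eta_{j+l}=\zeta_l-\E_j\zeta_l+\cO(\rho)$.

Linear and quadratic forms in a centred Gaussian vector are uncorrelated, and
for symmetric $G$ we have
$\operatorname{Cov}(\xi_j^TG\xi_j,\,\xi_{j+l}^TG\xi_{j+l})=2\mu_l^2\tr G^2$.
Taking $G=\frac34(a^Tc^{-1}\dot c\,c^{-1}a)(y_j)$ gives
\[
\E_j[\eta_j\eta_{j+l}]=\Big(\tfrac98\mu_l^2\tr[(c^{-1}\dot c)^2]
 +\mu_l\,\dot b^Tc^{-1}\dot b\Big)(y_j)+\cO(\rho).
\]
By \eqref{eq:mu}, $\mu_0^2+2\mu_1^2\to\frac12$ and $\mu_0+2\mu_1\to1$. Set
$\eta_{k-1}=0$. The term $j=k-2$ below is negligible, so Lemma~\ref{lem:lln}
yields
\begin{equation}\label{eq:var}
\frac1k\sum_j\E_j[\eta_j^2+2\eta_j\eta_{j+1}]\cp
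\nu_0\Big(\tfrac9{16}\tr[(c^{-1}\dot c)^2]+\dot b^Tc^{-1}\dot b\Big)=\sigma^2 .
\end{equation}

\emph{Step 3: the martingale.} Put $\pi_j=\E_{j+1}\eta_j$ and
$D_j=\eta_j-\pi_j+\pi_{j+1}$. Then $D_j=\cO(1)$ is $\F_{j+2}$-measurable,
$\E_{j+1}D_j=0$, and $\sum_jD_j=\sum_j\eta_j-\pi_1$. We have
$\E_{j+1}\pi_{j+1}=0$ and
$\E_{j+1}[\eta_j\pi_{j+1}]=\E_{j+1}[\eta_j\eta_{j+1}]$. Expanding the square
therefore gives
\[
\E_j[D_j^2+\pi_j^2-\pi_{j+1}^2]=\E_j[\eta_j^2+2\eta_j\eta_{j+1}].
\]
Apply \eqref{eq:sum} to $D_j^2+\pi_j^2-\pi_{j+1}^2$. The terms in $\pi$
telescope, so \eqref{eq:var} gives $k^{-1}\sum_jD_j^2\cp\sigma^2$. Finally,
$k^{-1}\E\max_jD_j^2\le k^{-1}(\sum_j\E D_j^4)^{1/2}\to0$. The martingale
central limit theorem now applies to $D_j/\sqrt k$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Fix $i$ and let $V$ be $\R^{m_i}$ or $V_i$. Let $\theta_V$ be the corresponding
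maximiser $\hat\theta_i$ or $\tilde\theta_i$, and put
$u_V=\sqrt{N_i}(\theta_V-\theta_i^\star)$. Under $H_0$ we have
$\theta_i^\star\in V$, so $u_V\in V$ and $\ell_i(\theta_V)\ge0$. Then
\eqref{eq:exp} and (A6) give
\[
\chi|u_V|^2\le|S_i|\,|u_V|+\omega_n(1+|u_V|^2).
\]
Since $S_i=O_P(1)$ by Proposition~\ref{prop:clt}, it follows that
$u_V=O_P(1)$.

For any $u=O_P(1)$, the point $\theta_i^\star+u/\sqrt{N_i}$ lies in $\Theta_i$
with probability tending to one. By \eqref{eq:exp} and Taylor's formula for
$\YY_i$,
\[
\ell_i(\theta_i^\star+u/\sqrt{N_i})=\mathbb G(u)+o_P(1),\qquad
\mathbb G(u)=S_i\cdot u-\tfrac12u^TJ_iu .
\]
Taking $u=u_V$ bounds $\ell_i(\theta_V)$ from above. Taking for $u$ the
maximiser of $\mathbb G$ on $V$, which is also $O_P(1)$, bounds it from below.
Thus
\[
\ell_i(\theta_V)=\max_V\mathbb G+o_P(1)
 =\tfrac12|P_VJ_i^{-1/2}S_i|^2+o_P(1),
\]
where $P_V$ is the orthogonal projection onto $J_i^{1/2}V$. Subtracting the
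two cases gives
\[
\T_{i,n}=\big|(I-P_{V_i})\sqrt{\kappa_i}\,J_i^{-1/2}S_i\big|^2+o_P(1).
\]
By Proposition~\ref{prop:clt}, the two vectors
$\sqrt{\kappa_i}\,J_i^{-1/2}S_i$ converge jointly to independent standard
normal vectors. The orthogonal projection $I-P_{V_i}$ has rank $r_i$. Hence
$\T_{1,n}+\T_{2,n}\cl\chi^2_{r_1+r_2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
For some $i$, the distance $s$ from $\theta_i^\star$ to $V_i$ is positive.
Proposition~\ref{prop:exp} and (A6) give
$N_i^{-1}\ell_i(\tilde\theta_i)\le-\chi s^2+o_P(1)$, while
$\ell_i(\hat\theta_i)\ge0$. So $\T_{i,n}\cp\infty$, and the other statistic is
non-negative.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
With a third derivative, the proof of \eqref{eq:holder} also gives
$[\partial_\gamma^2M_i]=O_P(1)$. Hence
$\sup|N_i^{-1}\partial^2\ell_i-\partial^2\YY_i|\cp0$ by \eqref{eq:split} and
\eqref{eq:B}. Both maximisers are within $O_P(N_i^{-1/2})$ of
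$\theta_i^\star$. Thus $N_i^{-1}\hat I_i\cp J_i$, and
$\partial\ell_i(\hat\theta_i)=0$ with probability tending to one. With
$v=\sqrt{N_i}(\hat\theta_i-\tilde\theta_i)$, Taylor's formula at
$\hat\theta_i$ gives
\[
N_i^{-1/2}\partial\ell_i(\tilde\theta_i)=J_iv+o_P(1),\qquad
2\big(\ell_i(\hat\theta_i)-\ell_i(\tilde\theta_i)\big)=v^TJ_iv+o_P(1).
\]
All three statistics therefore equal $\kappa_iv^TJ_iv+o_P(1)$.
\end{proof}

\end{document}
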